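# Online revision of risk prediction models with non-inferiority to every earlier version

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Objective:** Type I regret compares an online model reviser with locking the original model. A hospital could just as well lock any later version. We ask how closely a reviser that keeps learning can match all of its own earlier versions.

**Materials and Methods:** We define *re-lock regret* as the largest excess cumulative log loss relative to any deployed version, counted from its deployment. We study its minimax value over $T$ arbitrary observations, subject to a bound $b$ on cumulative Type II regret.

**Results:** Bounded re-lock regret forces linear Type II regret. For polylogarithmic $b$, above a logarithmic minimum, the optimal re-lock regret is $(\tfrac14+o(1))\log T$ for recalibrating a single risk. It is $(\tfrac12+o(1))\log T$ for logistic revision in every fixed dimension $d\ge2$, and $(1+o(1))\log T$ for wrapping an evolving black-box model. The procedure attaining $\tfrac12$ also competes with dynamic oracles. Ordinary Bayesian logistic regression can have linear re-lock regret.

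**Discussion:** The constants count the distinguishable versions that a reviser can be forced to deploy before it outperforms them. The first two come from the range of a random walk on the line and in the plane.

**Conclusions:** Protecting every version has an unavoidable logarithmic cost, whose leading term stops growing at two revision parameters.

## BACKGROUND

Feng, Gossmann, Sahiner and Pirracchio [1] judge an online model reviser by two criteria. Type I regret compares it with the original locked model, and Type II regret compares it with an oracle logistic revision. Building on [2], they bound both for Bayesian logistic regression (BLR) and a variant with a Markov prior (MarBLR). They describe a trade-off between the two.

Under log loss this trade-off is mild. Placing prior mass $e^{-a}$ on the original model caps cumulative Type I regret at $a$ and adds at most $-\log(1-e^{-a})$ to the Type II bound. Trade-offs involving a fixed baseline have been studied for other losses as well [3,4].

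After a period of updating, however, the relevant alternative is to lock the *current* version. Work on "bio-creep" accordingly compares each modification with all previously approved models, using hypothesis tests in a constant population [5]. We are not aware of a regret analysis of this requirement.

Existing methods supply upper bounds. Adaptive regret algorithms compete with every bounded logistic model on every interval, and hence with their own logistic iterates, at cost $O(d\log T)$ [6]. Alternatively, each deployed version can be added as a new expert [7,8], in the spirit of mixing past posteriors [9]. This costs $\log T+O(1)$, the best general bound we know. Lower bounds for adaptive regret [10] do not transfer, because here the reviser chooses its own competitors. A reviser that never updates has no regret to them at all.

## OBJECTIVE

We determine the smallest margin by which a reviser with small Type II regret can be non-inferior to all its earlier versions. For logistic revision we halve the existing bound and prove that the new leading constant is optimal. We also identify the constants for a single risk and for black-box wrappers.

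## MATERIALS AND METHODS

**A Framework for Comparing a Reviser with Its Earlier Versions**

A patient is described by $z\in\mathcal Z$, which may include the score of a locked underlying model. A *version* is a function $A:\mathcal Z\to(0,1)$ giving the probability that $y=1$. At each time $t=1,\ldots,T$, the reviser deploys a version $A_t$ determined by the past and then observes $(z_t,y_t)$. The first version $A_1$ is the original model. Let $\ell_t(A)$ be the negative log likelihood of observation $t$ under $A$. Unlike [1], we report regrets as sums rather than averages.

The reviser's *debt* to version $s$ at time $t$ is
$$D_t(s)=\sum_{i=s}^t\big[\ell_i(A_i)-\ell_i(A_s)\big].$$
Its *re-lock regret* is $\max_{s\le t\le T}D_t(s)$. The positive part of $D_T(1)$ is the Type I regret. A reviser has *margin* $B$ if its re-lock regret is at most $B$ on every data sequence.

We consider three settings.

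1. **Logistic revision.** The set $\mathcal Z\subset\mathbb R^d$ satisfies $\|z\|\le R$ and contains two linearly independent vectors. Write $P_\theta(z)=\sigma(\theta^\top z)$, with $\sigma$ the logistic function. The original model is $P_{\theta_{\rm init}}$. Type II regret is the excess loss over the best $P_\theta$ with $\theta\in\Theta$, the closed ball of radius $r_0>0$ about $\theta_{\rm init}$. Type II $\tau$-regret lets the oracle choose a new point of $\Theta$ at the times $\tau=(\tau_1=1,\tau_2,\ldots)$.
2. **A single risk.** The definitions are the same, but $\mathcal Z$ consists of one nonzero vector.
3. **A black-box wrapper.** Before choosing $A_t$, the reviser receives an arbitrary candidate version $F_t$, with $F_1=A_1$. Type II regret is $\sum_t[\ell_t(A_t)-\ell_t(F_t)]$. The set $\mathcal Z$ has more than $\lceil\log_2T\rceil$ elements.

Let $B^*(T,b)$ be the infimum of the margins of revisers whose Type II regret is always at most $b$. Deployed versions need not be logistic. Throughout, $\kappa\in(0,1/4]$ is a constant such that $\sigma(x)\in[\kappa,1-\kappa]$ whenever $|x|\le R(\|\theta_{\rm init}\|+r_0+1)+1$.

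**MarBLR with Archived Versions**

Giving each of $T$ versions its own weight costs $\log T$. Our procedure instead groups nearly identical versions into *archives*, each of which receives weight about $T^{-1/2}$. Set
$$L=\log T,\quad \epsilon=\frac1L,\quad \eta=1-2\epsilon,\quad \eta'=1-\epsilon,$$
$$\rho=\frac{\kappa}{\sqrt{TL}},\quad n=\Big\lfloor\tfrac18\sqrt{T/L}\Big\rfloor,\quad g=\frac{\kappa\epsilon^2\rho}{6}.$$

The procedure maintains a distribution $\nu$ over experts. Each expert supplies a version $a_t$ at time $t$. There are three kinds.

- The original model.
- Trajectories $(\theta_t)$ from the MarBLR prior. Here $\theta_1\sim N(\theta_{\rm init},I)$, and an independent $N(0,I)$ increment is added with probability $\alpha=\kappa/T$ at each step. A trajectory predicts $P_{\theta_t}$, truncated to $[\kappa,1-\kappa]$.
- One archive for each completed epoch. It averages the versions deployed in that epoch, with weights proportional to $\exp(-L\times\text{loss since the epoch ended})$.

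The first epoch starts at $t=2$, with half of $\nu$ on the original model and half distributed according to the MarBLR prior. Each epoch runs as follows.

1. At its first time $t$, record the center $\bar A=\mathrm E_\nu a_t$. Set $r=0$ for every expert.
2. At each step, let $\pi\propto e^{\eta'r}\nu$. Deploy $\mathrm E_\pi a_t$, truncated at each $z$ to $[\bar A(z)-\rho,\bar A(z)+\rho]$. Then add $\ell_t(A_t)-\ell_t(a_t)$ to $r$.
3. Write $\Psi_\lambda=\lambda^{-1}\log\mathrm E_\nu e^{\lambda r}$. End the epoch when $\Psi_{\eta'}-\Psi_\eta\ge g$, or after $n$ steps.
4. Replace $\nu$ by $(1-g/4)e^{\eta(r-\Psi_\eta)}\nu$, and give the remaining mass $g/4$ to the new archive.

A learning rate below one yields a gain proportional to the variance of the experts' predictions, an effect also exploited in [11]. Here that gain pays for the truncation in step 2. The difference between the two learning rates pays for the archives of epochs that end early.

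## RESULTS

**Theoretical Results**

Table 1 summarizes the bounds. Precise statements and proofs are in the Appendix.

*Table 1. Bounds on $B^*(T,b)$ for $b\le T$, omitting additive constants. Here $\Lambda=\log\big(T/\max(b,\sqrt T)\big)$ and $C$ is a constant. The last column is the limit of $B^*/\log T$ when $b=T^{o(1)}$.*

| Setting | Range of $b$ | Lower bound | Upper bound | Constant |
|---|---|---|---|---|
| Single risk | $b\ge2\log T$ | $\frac12\Lambda-\log(2+\Lambda)$ | $\frac12\Lambda+\log(2+\Lambda)$ | $1/4$ |
| Logistic revision | $b\ge\frac d2\log T+C$ | $\frac12\log T-2\log b-\log\log T$ | $\frac12\log T+\frac52\log\log T$ | $1/2$ |
| Black-box wrapper | $b\ge1$ | $\log(T/b)$ | $\log T$ | $1$ |

The single-risk lower bound also applies to logistic revision. It shows that $b=o(T)$ forces $B\to\infty$. Thus no reviser can have both a bounded margin and vanishing average Type II regret.

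For a single risk, the bounds describe the whole trade-off. When $b\ge\sqrt T$, it is $b\approx Te^{-2B}$, up to factors polynomial in $B+1$. Once $B$ reaches about $\frac14\log T$, the attainable Type II regret drops from roughly $\sqrt T$ to $O(\log T)$.

For logistic revision, the archived procedure has the optimal leading margin. It also has Type II $\tau$-regret at most
$$\Big(\frac{d|\tau|}2+|\tau|-1\Big)\log T+O(|\tau|)$$
for all $\tau$ simultaneously. In particular, it keeps the usual Bayesian term $\frac d2\log T$ against a static oracle. BLR itself can have re-lock regret of order $T$ (Proposition 12).

## DISCUSSION

Two versions can be told apart on the remaining patients if they differ by about $T^{-1/2}$. A reviser that has deployed $M$ distinguishable versions, and has not yet outperformed them, needs a margin of about $\log M$. The difficulty is to force this situation, since the reviser may skip values, reuse old versions, or profit from the data used to move it.

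Our adversary steers the reviser toward a target that follows a random walk. Missing the target costs loss, and a martingale argument limits the profit from the target's motion. About $\sqrt T$ moves are possible. Up to logarithms, they visit $T^{1/4}$ sites on the line and $T^{1/2}$ sites in the plane [12]. The upper bound shows that further dimensions do not improve the exponent.

Several limitations remain. The procedures use the horizon $T$, and we analyze exact integration without addressing computation. The results are worst-case asymptotics with sizable additive constants, and we have not evaluated them on clinical data. The lower bounds cover randomized revisers whose guarantees hold surely, but not those with guarantees only in expectation. For logistic revision and wrappers, the exact constant remains open when $b$ is a positive power of $T$.

## CONCLUSION

An online reviser can keep learning while staying within a logarithmic margin of every version it has deployed. For logistic revision with two or more parameters and polylogarithmic Type II regret, the optimal margin is $\frac12\log T+O(\log\log T)$.

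---

## APPENDIX

### A. Notation and assumptions

The letters $c,C$ denote positive constants that may change between lines. They may depend on $\mathcal Z,d,R,\theta_{\rm init},r_0,\kappa$, but not on $T$, $b$, $B$ or $\tau$. We assume that $T$ exceeds such a constant and that $1\le b\le T$. We set $D_t(t+1)=0$.

Given a target probability at $z$, the *adverse outcome* is an outcome to which the deployed version gives no more probability than the target does. It has two properties.

- The reviser's loss exceeds the target's by at least the difference between their probabilities.
- Suppose their logits differ by more than $h$, and all logits within $h$ of the target give probabilities in $[\kappa,1-\kappa]$. Then the excess loss is at least $\kappa h$.

Any history can be completed with outcomes adverse relative to a given comparator. A Type II bound at time $T$ therefore holds at all earlier times.

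Writing $\ell(\lambda)$ for the loss of the logit $\lambda$ on outcome $y$, Taylor's theorem gives
$$0\le\ell(\lambda+\xi)-\ell(\lambda)+\xi\,(y-\sigma(\lambda))\le\xi^2/8.\tag{1}$$

### B. Useful results

The first lemma is the counting argument of universal coding [13].

**Lemma 1.** *Suppose a reviser has margin $B$. After some history of length $t\le T/2$, let $M$ of the versions $A_1,\ldots,A_{t+1}$ have debts at least $-D$. Suppose there are $z^1,\ldots,z^m$, with $m\le\sqrt T$, such that any two of these versions differ by at least $3m/\sqrt T$ at some $z^j$. Then $B\ge\log M-D-\log2$.*

*Proof.* Present each $z^j$ a further $\lfloor T/(2m)\rfloor\ge T/(4m)$ times, holding any black-box candidate fixed. Let $Q$ be the law of the outcomes defined by the reviser's sequential predictions. Let $Q_i$ be their law under the $i$th version. The margin implies $Q\ge e^{-B-D}Q_i$ pointwise.

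Let $E_i$ be the event that every one of the $m$ observed frequencies differs from that version's prediction by less than $3m/(2\sqrt T)$. These events are disjoint. Chebyshev's inequality and a union bound give $Q_i(E_i)\ge5/9$. Hence $1\ge\sum_iQ(E_i)\ge Me^{-B-D}/2$. ∎

The next lemma forces a reviser to deploy many such versions. Put
$$h=\frac{12}{\kappa\sqrt T}.$$
Fix $m\in\{1,2\}$ and distinct $z^1,\ldots,z^m$. Fix $o\in\mathbb R^m$ whose coordinates are within $1/2$ of the original model's logits at these points. Represent a version by its vector of logits at these points minus $o$.

**Lemma 2 (Forced exploration).** *Suppose a reviser has margin $B$. Let $0<u\le\sqrt{\kappa h}$ and $\beta\ge1$. Suppose there is a history of length at most $T/4$ with the following property: on every continuation using $z^1,\ldots,z^m$, the reviser's additional loss exceeds that of each fixed $\xi$ with $\|\xi\|=u$ by at most $\beta$. If $N=\lfloor(u/(24\beta h))^2\rfloor\ge1$, then*
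$$e^B\ge c\sqrt N\quad(m=1),\qquad e^B\ge\frac{cN}{\log(eN)}\quad(m=2).$$

*Proof.* Set $w=u/(4\beta)$. Then $N\le(w/(6h))^2$, so $h\le w/6$. Let $c_0=0,c_1,\ldots,c_N$ be a simple random walk on $3h\mathbb Z^m$.

We extend the history in stages. Stage $k$ ends as soon as the current version is within $h$ of $c_k$ in every coordinate. Until then, present a $z^j$ at which it is farther away, with the outcome adverse relative to $c_k$. For each observation put $x=(y-\sigma(o_j))e_j$, where $e_j$ is the $j$th unit vector. By (1), every step of stage $k$ satisfies
$$\ell_t(A_t)-\ell_t(\xi)\ge(\xi-c_k)^\top x+\kappa h/2\qquad\text{for all }\|\xi\|\le u,\tag{2}$$
provided $\|c_k\|\le w$.

Let $X$ be the running sum of the vectors $x$, and let $X^{(k)}$ be its value at the start of stage $k$. Let $G$ be the running sum of $(\text{current target})^\top x$. During stage $k$, summation by parts gives
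$$G=c_k^\top X-M_k,\qquad M_k=\sum_{i=1}^k(c_i-c_{i-1})^\top X^{(i)}.$$
Abort at the start of stage $k$ if $\|c_k\|>w$ or $|M_k|>1$.

*The stages end.* Consider a moment in a stage that has not been aborted, after $q\le T/4$ steps of the continuation. Sum (2), with $\xi$ of length $u$ in the direction of $X$. This gives
$$(u-w)\|X\|+q\kappa h/2\le\beta+1\le2\beta.$$
Since $u-w\ge u/2$, we obtain
$$\|X\|\le\frac1w,\qquad|G|\le2,\qquad q\le\frac{4\beta}{\kappa h}\le\frac{u}{6\kappa h^2}<\frac T4-1.\tag{3}$$
Thus every such stage ends, and the total history stays shorter than $T/2$.

*Many targets are reached.* The vector $X^{(k)}$ is determined by $c_1,\ldots,c_{k-1}$. So $M_k$, stopped on aborting, is a martingale, and by (3) its increments are at most $3h/w$ in absolute value. By the maximal inequality, each of the two reasons for aborting has probability at most $9Nh^2/w^2\le1/4$.

Let $U$ count the ordered pairs $1\le i,j\le N$ with $c_i=c_j$. The walk returns after $k\ge1$ steps with probability at most $k^{-m/2}$, so
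$$\mathrm EU\le N\Big(1+2\sum_{k=1}^Nk^{-m/2}\Big).$$
Markov's inequality gives $U\le3\mathrm EU$ with probability at least $2/3$. Some walk therefore satisfies this bound without aborting. By Cauchy–Schwarz it visits at least $N^2/U$ targets, which is at least $c\sqrt N$ for $m=1$ and $cN/\log(eN)$ for $m=2$.

*The debts stay bounded below.* The version ending any stage has a vector $\lambda$ with $\|\lambda\|\le w+\sqrt2h\le2w\le u$. Sum (2) with $\xi=\lambda$, from its deployment to the end of stage $N$. By (3), its debt is at least $-2w(2/w)-4=-8$.

Versions belonging to distinct targets differ by at least $h$ in some logit. They therefore differ by at least $\kappa h/2=6/\sqrt T$ in probability. Lemma 1 completes the proof. ∎

### C. Lower bounds on re-lock regret

When $b$ is large, using it as $\beta$ in Lemma 2 gives nothing. We first obtain two nearby versions, so that the margin itself can supply $\beta$.

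**Lemma 3.** *Fix a nonzero $z\in\mathcal Z$ and set*
$$a=\min(\kappa/2,\,r_0\|z\|),\qquad v=\frac{a}{10\sqrt{\max(b,\sqrt T)}}.$$
*Suppose a reviser has margin $B\le\log T$ and Type II regret at most $b\le cT$, for a sufficiently small $c$. Then after some history of length at most $T/4$, two versions have debts at least $-1$ and logits at $z$ that differ by between $v$ and $5v$. Both logits are within $1/2$ of the original one.*

*Proof.* Present only $z$, and measure logits from the original one. Use the targets $c_k=3vk$ for $1\le k\le K=\lfloor a/(6v)\rfloor$. In stage $k$, choose outcomes adverse relative to $c_k$ until the version is within $v$ of it. Regard $A_1$ as ending stage $0$.

Let $q_k$ be the number of steps so far in stage $k$. Let $x_k$ be the sum, over these steps, of $y$ minus the target probability. By (1), the regret in this stage to any fixed logit $\xi$ is at least
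$$(\xi-c_k)x_k+q_k\big[\kappa v-(\xi-c_k)^2/8\big].\tag{4}$$

The version ending stage $k-1$ lies between $2v$ and $4v$ below $c_k$. Its debt is at most $B$, so (4) implies
$$x_k\ge\kappa q_k/8-B/(2v).$$
Call a completed stage *profitable* if that debt ends below $-1$. In this case (4) implies
$$x_k\ge\kappa q_k/8+1/(4v).$$

Now apply (4) to $\xi=a$, which is the logit of a point of $\Theta$. Since $a/2\le a-c_k\le a\le\kappa/2$, a profitable stage contributes regret at least $a\kappa q_k/32+a/(8v)$. Any stage, complete or not, contributes at least $a\kappa q_k/32-aB/(2v)$.

As long as all preceding stages are profitable, the total time is therefore at most $C(b+B/v)<T/4-1$. In particular, the current stage ends. If all $K$ stages were profitable, Type II regret would be at least $Ka/(8v)\ge a^2/(96v^2)>b$. So there is a first stage that is not profitable. The versions at its beginning and end have the stated properties. ∎

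**Theorem 4 (Lower bound for a single risk).** *For a single risk, and for logistic revision,*
$$B^*(T,b)\ge\Lambda/2-\log(2+\Lambda)-C.$$

*Proof.* We may assume $B\le\Lambda/2$ and $b\le cT$, since otherwise the bound is immediate. Take $o$ to be the midpoint of the two logits in Lemma 3, and $u$ to be half their distance. Then $u\ge v/2$ and $u^2\le25v^2/4\le\kappa h$.

The margin bounds all further regret to either version by $\beta=B+1$. Moreover, $u/(24\beta h)\ge ce^{\Lambda/2}/(B+1)$. If $N\ge1$, Lemma 2 gives $(B+1)e^B\ge ce^{\Lambda/2}$. If $N=0$, the same inequality follows from $u/(24\beta h)<1$. Take logarithms. ∎

**Theorem 5 (Lower bound for logistic revision).**
$$B^*(T,b)\ge\tfrac12\log T-2\log b-\log\log T-C.$$

*Proof.* Let $z^1,z^2$ be linearly independent, let $o$ be their original logits, and put $u=\sqrt{\kappa h}$. For large $T$, every $\xi$ of length $u$ is realized by a point of $\Theta$. Lemma 2 applies to the empty history with $\beta=b$ and $N=\lfloor c\sqrt T/b^2\rfloor$. This proves the bound when $N\ge1$. When $N=0$, it follows from $B\ge0$. ∎

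**Theorem 6 (Lower bound for wrappers).** $B^*(T,b)\ge\log(T/b)-C$.

*Proof.* We may assume $b\le cT$. Fix distinct $z^0,\ldots,z^m$ with $m=\lceil\log_2T\rceil$. For $2\le t\le T/2$, let $F_t(z^0)=1/2$. For $j\ge1$, let $F_t(z^j)$ be $1/4$ or $3/4$ according to the $j$th binary digit of $t$.

If $|A_t(z^j)-F_t(z^j)|>1/8$ for some $j\ge1$, present that $z^j$. Otherwise present $z^0$. Always choose the outcome adverse relative to $F_t$. The resulting regret increments are nonnegative and sum to at most $b$.

Among $\lceil16b\rceil$ disjoint blocks of a common length $q\ge cT/b$, one has total regret at most $1/16$. Only $z^0$ is presented in this block. Its versions are therefore pairwise $1/4$-separated on $z^1,\ldots,z^m$.

At least $q/2$ of these versions satisfy $|A_s(z^0)-1/2|\le1/(8q)$. Each of them loses at most $\log2+1/(2q)$ per step in the block, while the reviser loses at least $\log2$. Their debts at the end of the block are at least $-1/2$. Apply Lemma 1. ∎

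### D. Regret results for MarBLR with archived versions

All experts and deployed versions take values in $[\kappa,1-\kappa]$. The losses of two versions from the same epoch therefore differ by at most $2\rho/\kappa$ on any observation.

**Lemma 7.** *From its creation to any later time, an archive has regret at most $3/2$ to each of its versions. Also, $|\mathrm E_\nu a_t(z)-\bar A(z)|\le\rho/2$ for every $z$ and every time $t$ in an epoch.*

*Proof.* Consider exponential weighting of at most $n$ forecasts at rate $L$, under convex losses whose values on these forecasts span at most $\Delta$ per step. Over at most $T$ steps its regret is at most $(\log n)/L+LT\Delta^2/8$ [14, proof of Theorem 2.2]. Taking $\Delta=2\rho/\kappa$ gives the first claim.

In one step, an archive's normalized weights change by factors between $e^{-2L\rho/\kappa}$ and $e^{2L\rho/\kappa}$. Their total absolute change is at most $4L\rho/\kappa$. Its versions lie within $\rho$ of a common center, so its prediction moves by at most $4L\rho^2/\kappa=4\kappa/T$. Over an epoch it moves by at most $4\kappa n/T\le\rho/2$.

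On trajectories, the density of $\nu$ with respect to the prior depends only on times before the epoch. The probability that a trajectory changes during the epoch is thus at most $n\alpha\le\rho/2$. The original model never changes. Averaging over the three kinds of expert proves the second claim. ∎

**Lemma 8.** *Throughout every epoch, including its end, $\Psi_\eta\le\Psi_{\eta'}\le0$.*

*Proof.* The first inequality is Jensen's. For the second, we show that no step increases $\Psi_{\eta'}$.

Before each step we have $\Psi_{\eta'}-\Psi_\eta<g$. Put $\phi=d\pi/d\nu$, $H^2=\mathrm E_\nu(1-\sqrt\phi)^2$ and $\gamma=\eta/\eta'\in[1/2,1-\epsilon]$. The weighted arithmetic–geometric mean inequality gives $\phi^\gamma\le(2\gamma-1)\phi+2(1-\gamma)\sqrt\phi$. Therefore
$$1-g\le e^{\eta(\Psi_\eta-\Psi_{\eta'})}=\mathrm E_\nu\phi^\gamma\le1-\epsilon H^2,$$
and so $H^2\le\kappa\epsilon\rho/6$.

Fix $(z,y)$. Let $a$, $A$ and $\bar A$ now denote the probabilities given to $y$ by an expert, the deployed version and the center. Let $\mu$ and $V$ be the mean and variance of $a$ under $\pi$. Using $1-\phi=(1-\sqrt\phi)^2+2\sqrt\phi(1-\sqrt\phi)$ and Cauchy–Schwarz,
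$$|\mathrm E_\nu a-\mu|=\big|\mathrm E_\nu[(a-\mu)(1-\phi)]\big|\le H^2+2H\sqrt V\le\frac{3H^2}{\kappa\epsilon}+\frac{\kappa\epsilon V}2\le\frac\rho2+\frac{\kappa\epsilon V}2.$$
By Lemma 7, $|\mu-\bar A|\le\rho+\kappa\epsilon V/2$. The truncation therefore satisfies $|A-\mu|\le\kappa\epsilon V/2$.

On $[\kappa,1]$, the function $x^{\eta'}$ has derivative between $0$ and $\eta'/\kappa$, and second derivative at most $-\eta'\epsilon$. Hence
$$A^{\eta'}\ge\mu^{\eta'}-\eta'\epsilon V/2\ge\mathrm E_\pi a^{\eta'}.$$
The increment of $\Psi_{\eta'}$ is $(\eta')^{-1}\log\mathrm E_\pi(a/A)^{\eta'}$, which is thus nonpositive. ∎

**Theorem 9 (Upper bounds for logistic revision).** *The archived procedure has margin*
$$\tfrac12\log T+\tfrac52\log\log T+4\log(1/\kappa)+17.$$
*For every $\tau$ with $|\tau|=k$, its Type II $\tau$-regret is at most $(kd/2+k-1)\log T+Ck$.*

*Proof.* At the end of an epoch, each existing weight is multiplied by $e^{\eta r}$ and by the common factor $(1-g/4)e^{-\eta\Psi_\eta}$. Note that $1-g/4\ge e^{-\eta g}$.

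If the epoch ends with $\Psi_{\eta'}-\Psi_\eta\ge g$, Lemma 8 gives $\Psi_\eta\le-g$, so the common factor is at least one. There are at most $T/n$ other completed epochs, and each has common factor at least $e^{-\eta g}$. In an unfinished epoch, $\mathrm E_\nu e^{\eta r}\le1$.

Let $\nu$ be the distribution at the start of any epoch. Let $\Gamma$ be the regret to an expert from then until any fixed later time. Since $gT/n\le1$, the preceding bounds give
$$\mathrm E_\nu e^{\eta\Gamma}\le e^{\eta gT/n}\le e.\tag{5}$$

*Margin.* The original model starts with mass $1/2$, so the debt to it is at most $(1+\log2)/\eta$. For any later version, the debt accumulated within its own epoch is at most $2n\rho/\kappa\le1$. Its archive then receives mass $g/4$. By (5) and Lemma 7, its total debt is at most
$$1+\tfrac32+\eta^{-1}\big(1+\log(4/g)\big).$$
Substituting $4/g=24L^{5/2}\sqrt T/\kappa^2$ and $\eta^{-1}\le1+4/L$, with $L\ge4$, gives the stated margin.

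*Type II regret.* Fix a comparator with update times $\tau$. Consider the trajectories with these update times whose value on each segment lies within $T^{-1/2}$ of the comparator's. Their predictions are not truncated. Let $\mathcal U$ be the uniform distribution on this product of $k$ balls.

The Gaussian densities are bounded below on the relevant bounded sets, and $\tau$ has prior probability $\alpha^{k-1}(1-\alpha)^{T-k}$. So the initial distribution satisfies
$$\nu\ge c^k\,T^{-(k-1)-kd/2}\,\mathcal U.$$
By (1) and symmetry, the mean cumulative loss under $\mathcal U$ exceeds the comparator's by at most $R^2/8$. Jensen's inequality in (5) now bounds the regret from time 2 onward by
$$\eta^{-1}\big[(kd/2+k-1)L+Ck\big]\le(kd/2+k-1)L+Ck.$$
The first observation adds at most $\log(1/\kappa)$. ∎

### E. Regret results for a single risk, wrappers and BLR

For a single risk, we build a prior that already gives enough weight to every version that might be deployed.

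**Theorem 10 (Upper bound for a single risk).** *If $2\log T\le b\le T$, then*
$$B^*(T,b)\le\Lambda/2+\log(2+\Lambda)+C.$$

*Proof.* Let $J\subset[\kappa,1-\kappa]$ be the interval of risks given by $\Theta$, and let $p_0$ be the original risk. For $p\in J$ define
$$W_t(p)=\exp\Big(-\frac b2(p-p_0)^2-\sum_{i<t}\ell_i(p)\Big),\qquad N_t=b+t-1.$$
On $J$ we have
$$|(\log W_t)'|\le CN_t,\qquad N_t\le(-\log W_t)''\le CN_t.\tag{6}$$

*The prior.* Let $j$ range over the powers of two in $(b/2,2T]$. Call $j$ *early* if $j\le\sqrt T/2$. Set $\delta_j=1/(j\log T)$ for early $j$, and $\delta_j=T^{-1/2}$ otherwise. Let $\mathcal G_j$ be an equally spaced grid on $J$, including its endpoints, with spacing between $\delta_j/2$ and $\delta_j$.

For a finite measure $\omega$ on $J$, define
$$\mathcal K\omega=\sum_j\sum_{x\in\mathcal G_j}\Big(\int e^{-j(p-x)^2/4}\,\omega(dp)\Big)\,[x],$$
where $[x]$ is the unit mass at $x$. The operator $\mathcal K$ multiplies total mass by at most
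$$\sum_j\frac{C}{\delta_j\sqrt j}\le S:=C(2+\Lambda)e^{\Lambda/2}.$$
Indeed, early levels exist only if $b<\sqrt T$, and they contribute $O(T^{1/4}\log T)$. The other levels contribute $O(e^{\Lambda/2})$.

Let $\omega_0$ put mass $1/2$ on $p_0$ and spread mass $1/2$ uniformly over the grid with the largest $j$. Set $\omega=\sum_{k\ge0}(\mathcal K/(2S))^k\omega_0$. This measure has total mass at most 2, and it dominates both $\omega_0$ and $\mathcal K\omega/(2S)$.

*The reviser.* Put $Z_t=\int W_t\,d\omega$ and $\mu_t=Z_t^{-1}\int pW_t(p)\,\omega(dp)$. At time $t\ge2$, take the level with $j\le N_t<2j$. If $j$ is early, deploy the point of $\mathcal G_j$ nearest to $\mu_t$. Otherwise deploy $\mu_t$.

We have $\ell_t(\mu_t)=\log(Z_t/Z_{t+1})$. Rounding costs at most $\sum_tC/(N_t\log T)\le C$ in total, and deploying $p_0$ first costs at most $C$. Hence
$$\sum_{i=s}^t\ell_i(A_i)\le\log(Z_s/Z_{t+1})+C.\tag{7}$$

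*Margin.* Fix $s\ge2$, with level $j$. Since $\mu_s$ is a mean, $Z_s\le\int e^{\lambda(p-\mu_s)}W_s(p)\,\omega(dp)$ for every $\lambda$. Choose $\lambda=-(\log W_s)'(\mu_s)$ and apply (6):
$$Z_s\le W_s(\mu_s)\int e^{-j(p-\mu_s)^2/2}\,\omega(dp).$$
Let $x\in\mathcal G_j$ be within $\delta_j$ of $\mu_s$. Then $(p-\mu_s)^2\ge(p-x)^2/2-\delta_j^2$ and $j\delta_j^2\le2$. Using $\omega\ge\mathcal K\omega/(2S)$, we get
$$Z_s\le CS\,W_s(\mu_s)\,\omega(\{x\}),\qquad Z_{t+1}\ge W_{t+1}(x)\,\omega(\{x\}).$$

If $j$ is early, take $x=A_s$. The derivative bound in (6) gives $W_s(\mu_s)\le CW_s(A_s)$. If $j$ is not early, then $A_s=\mu_s$ and $N_{t+1}\delta_j^2\le2$. By the upper bound on the second derivative, one of the two grid points bracketing $A_s$ satisfies $W_{t+1}(x)\ge cW_{t+1}(A_s)$. In both cases
$$Z_s/Z_{t+1}\le CS\,W_s(A_s)/W_{t+1}(A_s).$$
By (7), $D_t(s)\le\log S+C$. For $s=1$, use $Z_1\le2$ and $Z_{t+1}\ge W_{t+1}(p_0)/2$.

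*Type II regret.* The same bracketing argument, with $\omega\ge\omega_0$, gives $Z_{T+1}\ge cT^{-1/2}W_{T+1}(p)$ for every $p\in J$. By (7), the regret is at most $b/2+\frac12\log T+C\le b$. ∎

The wrapper upper bound is a direct application of the growing-experts method [7,8]. We include it for completeness.

**Theorem 11 (Upper bound for wrappers).** $B^*(T,1)\le\log(T+1)+1$.

*Proof.* Start with all weight on the expert that follows the candidates. At each step, deploy the weighted mean $A_t$. Multiply all weights by $T/(T+1)$ and give weight $1/(T+1)$ to a new expert fixed at $A_t$. This leaves the mean unchanged. Then apply Bayes' rule, which multiplies the weight of an expert predicting $a_t$ by $e^{\ell_t(A_t)-\ell_t(a_t)}$. Weights never exceed one, and $(T/(T+1))^T\ge e^{-1}$. So the regret is at most $1$ to the candidates and at most $\log(T+1)+1$ to each version. ∎

**Proposition 12.** *BLR with prior $N(0,I_2)$ and features $z=(1,x)$, $x\in\{-1,0,1\}$, has worst-case re-lock regret at least $cT$.*

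*Proof.* After the observation $(x,y)=(0,1)$, BLR deploys
$$A_2(x)=\tfrac12+\tfrac12\,\mathrm E\big[\tanh(\theta_0/2)\tanh((\theta_0+\theta_1x)/2)\big],$$
where $\theta_0,\theta_1$ are independent standard normal variables. Average over the sign of $\theta_1$, using
$$\tfrac12[\tanh(p+q)+\tanh(p-q)]=\frac{\sinh2p}{\cosh2p+\cosh2q}.$$
This shows that $A_2(-1)=A_2(1)<A_2(0)$.

Now cycle through the three values of $x$, with outcome frequencies converging to $A_2(x)$. Every logistic model is monotone in $x$, and $A_2$ is at a positive distance from all monotone functions. By Pinsker's inequality, the loss of every logistic model exceeds that of $A_2$ by at least $cT$ for large $T$. A marginal likelihood cannot exceed the maximum likelihood, so the same holds for BLR. ∎

## REFERENCES

1. Feng J, Gossmann A, Sahiner B, Pirracchio R. Bayesian logistic regression for online recalibration and revision of risk prediction models with performance guarantees. arXiv:2110.06866, 2021.
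2. Kakade SM, Ng AY. Online bounds for Bayesian algorithms. *NIPS* 2004.
3. Even-Dar E, Kearns M, Mansour Y, Wortman J. Regret to the best vs. regret to the average. *Machine Learning* 2008.
4. Koolen WM. The Pareto regret frontier. *NIPS* 2013.
5. Feng J, Emerson S, Simon N. Approval policies for modifications to machine learning-based software as a medical device: a study of bio-creep. *Biometrics* 2021. arXiv:1912.12413.
6. Hazan E, Seshadhri C. Efficient learning algorithms for changing environments. *ICML* 2009.
7. Freund Y, Schapire RE, Singer Y, Warmuth MK. Using and combining predictors that specialize. *STOC* 1997.
8. Mourtada J, Maillard O-A. Efficient tracking of a growing number of experts. *ALT* 2017. arXiv:1708.09811.
9. Bousquet O, Warmuth MK. Tracking a small set of experts by mixing past posteriors. *JMLR* 2002.
10. Adamskiy D, Koolen WM, Chernov A, Vovk V. A closer look at adaptive regret. *JMLR* 2016.
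11. van der Hoeven D, Zhivotovskiy N, Cesa-Bianchi N. A regret-variance trade-off in online learning. arXiv:2206.02656, 2022.
12. Dvoretzky A, Erdős P. Some problems on random walk in space. *Second Berkeley Symposium* 1951.
13. Rissanen J. Universal coding, information, prediction, and estimation. *IEEE Trans Inf Theory* 1984.
14. Cesa-Bianchi N, Lugosi G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
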